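# The price of determining class-specific variables one class at a time

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Many classifiers fit one score to each class, using only the samples of that class, and predict the class with the largest score. Chen and Chang (2022) also let each class choose its own variables, under the assumption that the noise variables are uniform. We ask what any separately trained classifier can achieve when the noise variables are independent and common to all classes, but not uniform.

We determine the minimax excess risk, up to constants, for every profile of departures from uniformity, every dimension $d$ and all class sample sizes. With unrestricted smooth noise marginals, every class needs a number of samples linear in $d$, whereas joint training needs order $\log d$.

For sparse Gaussian classes, we find the exact sample size exponent at which the best separately trained rule passes from random guessing to perfect classification. This exponent reaches zero exactly on the Ingster–Donoho–Jin detection boundary. Both lower bounds hold for arbitrary measurable scores and follow from one dimension-free inequality.

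## 1 Introduction

Small estimation errors in many noise variables can add up and ruin a classifier. Fan and Fan (2008) proved this for the independence rule, and removed the problem by screening variables with two-sample statistics. Chen and Chang (2022) proposed a remedy, NPKDC-vd, that never compares two classes during training. Each class selects variables and estimates its density with the rodeo of Liu, Lafferty and Wasserman (2007). The classes can therefore be fitted in parallel, and a class can be added without refitting the others. Their model takes the irrelevant variables to be uniform. A known reference distribution plays the same role in the class-specific method of Baggenstoss (1999).

However, a noise variable need not be uniform, and those added in Chen and Chang's own anuran example are normal. A class that sees only its own sample cannot tell whether a nonuniform variable is particular to it or shared by all classes. This fact alone says little about prediction. Shared factors cancel when scores are compared, and a score need not be a density estimate. We thus ask: *how much noise accumulation is unavoidable when the classes are trained separately?*

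The restriction to separately trained scores was formalized by Goldberg (2006). Long, Servedio and Simon (2007) constructed a learning problem that can be solved jointly but not by separately fitted models. Theirs is the closest earlier result that we know. It concerns a problem built for the purpose and does not give rates for variable selection. Ng and Jordan (2001) and Zheng et al. (2023) compare particular generative and discriminative algorithms. Boundaries for classification with rare features appear in Hall, Pittelkow and Ghosh (2008), Ingster, Pouet and Tsybakov (2009), and Moryoussef and Kipnis (2026). These concern particular rules, or all rules without restriction. We know of no earlier minimax result for the cost of noise variables over all separately trained rules.

Section 2.1 gives the model, and Section 2.2 describes a separately trained classifier with soft variable selection. Section 2.3 gives the necessary and sufficient training size of each class. It rests on the minimax theorem of Section 2.4. Section 3 treats Gaussian classes, and Section 4 is a summary. The proofs are in the Supplementary.

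## 2 Separately Trained Classifiers with Variable Detection

### 2.1 Nonparametric model and classifiers

There are $c\ge2$ equally likely classes with densities $f_1,\dots,f_c$ on $[0,1]^d$, where $d\ge2$. Class $y$ has an i.i.d. training sample $D_y$ of size $n_y$. The samples are independent, and $n=\min_y n_y$.

A rule is **separately trained** if
$$
\hat y(x)=\operatorname*{argmax}_{y}\ s_y(x,D_y,\omega), \tag{1}
$$
where the $s_y$ are arbitrary measurable real functions and $\omega$ is a common random seed, independent of the data. Ties go to the smallest label. NPKDC-vd has this form for every choice of its tuning constants. So do the nearest centroid rule, quadratic discriminant analysis, and naive Bayes with separately fitted marginals.

Let $L(\hat y)$ be the error probability, averaged over the training data, and let $L^\star$ be that of the Bayes rule. Then
$$
L(\hat y)-L^\star=\frac1c\,E\int\{\max_y f_y(x)-f_{\hat y(x)}(x)\}\,dx. \tag{2}
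$$

Fix $\beta\ge1/2$ and $B>0$. Call a density $g$ on a unit cube *regular* if $1/2\le g\le2$ and the Hölder norm of order $\beta$ of $g-1$ is at most $B$. We assume that
$$
f_y(x)=g_y(x_{R_y})\prod_{j\notin R_y}u_j(x_j),\qquad |R_y|\le r_y. \tag{3}
$$
The sets $R_y$ and the regular densities $g_y$ and $u_j$ are unknown. The bounds $1\le r_y\le d$ are given, and $r=\max_y r_y$.

We measure the departure from uniform noise by a profile $\delta_1\ge\dots\ge\delta_d\ge0$. The model $\mathcal P(\delta)$ consists of all systems (3) in which the $k$th largest of the numbers $\|u_j-1\|_2$ is at most $\delta_k$, for every $k$. The profile does not say which variables are nonuniform. The case $\delta\equiv0$ is the uniform noise assumption of Chen and Chang, while $\delta\equiv1$ imposes nothing beyond regularity.

For this model, the constants $C$ and those implied by $\asymp$ depend only on $c,r,\beta$ and $B$. Norms of functions refer to Lebesgue measure.

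### 2.2 Variable identification

Write $f_{y,S}$ for the marginal density of $x_S$ in Class $y$, and put
$$
\phi_{y,S}=\log f_{y,S}-\sum_{j\in S}\log f_{y,j},\qquad \phi_{y,\emptyset}=0 .
$$
By (3),
$$
\phi_{y,S}=\phi_{y,S\cap R_y},\qquad \log f_y=\sum_{j=1}^d\log f_{y,j}+\phi_{y,R_y}. \tag{4}
$$
A class can find its interaction term $\phi_{y,R_y}$ alone. The difficulty lies in the sum of the $d$ marginal terms.

Divide $[0,1]^q$ into $m^q$ equal cubes. Consider the functions that are, on each cube, polynomials of degree at most $\lfloor\beta\rfloor$ in each variable. Let $(e_l)$ be an orthonormal basis of this space. The *projection estimate at resolution $m$* of a density is $\sum_l\bar e_l\,e_l$, where $\bar e_l$ is the sample mean of $e_l$.

We also use the truncated logarithm $\ell(v)=\log[\min\{2,\max(1/2,1+v)\}]$, which is 2-Lipschitz.

> **Algorithm 1: Score of Class $y$ with Soft Variable Selection**
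>
> **Data:** the sample $D_y$.
>
> **Input:** $n$, $r_y$, and an accuracy level $\rho\in(0,1]$ common to all classes.
>
> 1. Set $m=\lceil\rho^{-1/\beta}\rceil$ and $\lambda=(C_1+1)\rho$, where $C_1=C_1(\beta)$ is the constant in (S.4).
> 2. For each $j$, let $\tilde f_{y,j}$ be the projection estimate of $f_{y,j}$ at resolution $m$ from the first $n$ observations. Set
> $$\hat v_{yj}=\Big(1-\frac{\lambda}{\|\tilde f_{y,j}-1\|_2}\Big)_+(\tilde f_{y,j}-1).$$
> 3. Using all $n_y$ observations, estimate every $f_{y,S}$ with $|S|\le r_y$ at resolution $\lceil n_y^{1/(2\beta+r_y)}\rceil$. Clip these estimates to $[2^{-r},2^r]$ and substitute them in the definition of $\phi_{y,S}$ to obtain $\hat\phi_{y,S}$.
> 4. Choose $\hat S_y$ to minimize $\max_{|T|\le r_y}\|\hat\phi_{y,T}-\hat\phi_{y,T\cap S}\|_1$ over $|S|\le r_y$.
>
> **Output:** $s_y(x)=\sum_j\ell(\hat v_{yj}(x_j))+\hat\phi_{y,\hat S_y}(x)$.

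Step 2 is the soft thresholding used in sparse additive models (Ravikumar et al., 2009). Step 4 follows the comparison principle of Goldenshluger and Lepski (2011).

Two features of Step 2 matter here. The shrinkage is Lipschitz, so a variable near the threshold contributes almost equally to all scores. Also, every class uses the same $m$ and $n$, so the biases from a shared variable cancel exactly. The scores can thus be poor estimates of the $\log f_y$ while their differences are accurate.

### 2.3 Training sample sizes of individual classes

For $0<\varepsilon\le1$, let $k(\varepsilon)=\#\{k:\delta_k>\varepsilon\}$ and
$$
N_y(\varepsilon)=\varepsilon^{-2}\max\big\{\varepsilon^{-r_y/\beta},\ \log d,\ k(\varepsilon)\,\varepsilon^{-1/\beta}\big\}. \tag{5}
$$

**Corollary 2.1.** *If $n_y\ge N_y(\varepsilon)$ for every $y$, then some separately trained rule has excess risk at most $C\varepsilon$ throughout $\mathcal P(\delta)$. If $n_y<N_y(\varepsilon)$ for even one $y$, then every separately trained rule has worst-case excess risk at least $\varepsilon/C$. For unrestricted rules, both statements hold with the third entry of (5) deleted.*

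The first two entries are the familiar costs of estimating a function of $r_y$ variables and of locating those variables. The third is the price of separate training. Every noise variable farther than $\varepsilon$ from uniform costs every class as many samples as a univariate density estimate of accuracy $\varepsilon$. Additional samples from other classes cannot make up a shortage.

### 2.4 Minimax properties

Define
$$
\rho_0=\max_y n_y^{-\beta/(2\beta+r_y)}+\sqrt{\frac{\log d}{n}},\qquad
\rho_1=\max_{1\le k\le d}\min\Big\{\delta_k,\Big(\frac kn\Big)^{\beta/(2\beta+1)}\Big\}.
$$

**Theorem 2.2.** *For all $d$, all sample sizes and all profiles $\delta$,*
$$
\inf_{\hat y\ \mathrm{separately\ trained}}\ \sup_{\mathcal P(\delta)}\{L(\hat y)-L^\star\}\asymp\min\{1,\rho_0+\rho_1\}, \tag{6}
$$
$$
\inf_{\hat y}\ \sup_{\mathcal P(\delta)}\{L(\hat y)-L^\star\}\asymp\min\{1,\rho_0\}. \tag{7}
$$
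*When $\rho_0+\rho_1\le1$, Algorithm 1 with $\rho=\rho_0+\rho_1$ attains (6).*

The benchmark (7) has the usual form for a sparse nonparametric problem, and we include it for comparison. The new statement is (6). Three cases illustrate it.

* **Uniform noise.** If $\delta\equiv0$, separate training loses nothing in rate.
* **Unrestricted noise marginals.** If $\delta\equiv1$ and $\beta=2$, the additional term is $(d/n)^{2/5}$. Uniform consistency then requires $n/d\to\infty$, whereas joint training requires only $n/\log d\to\infty$. The proof also shows that $\lambda=0$ attains the rate in this case. Hence, for $r=1$, no class-by-class selection improves on the rate of naive Bayes with all the variables.
* **Decaying departures.** If $\delta_k=k^{-\gamma}$ with $\gamma>0$, $\beta=2$ and $d\ge n$, the additional term has order $n^{-2\gamma/(2+5\gamma)}$.

Information bounds for statistics with few bits, such as those of Barnes, Han and Özgür (2020), cannot give (6), because a real score can encode the whole sample. What matters is that rule (1) uses a score only through its position relative to a threshold. The next lemma shows that such comparisons have bounded total sensitivity to independent directions, even if each direction is allowed its own threshold.

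**Lemma 2.3.** *Let $\xi_1,\dots,\xi_k$ be independent, with $E\xi_j=0$ and $E\xi_j^4\le\sigma^4$. For any real random variable $T$ on the same probability space,*
$$
\sum_{j=1}^k\ \sup_{t\in\mathbb R}\big(E[\xi_j1\{T\le t\}]\big)^2\le49\,\sigma^2 .
$$

## 3 Gaussian Example: A Sharp Transition

We now take the setting of Fan and Fan (2008) with identity covariance. There are two equally likely classes $N(\mu_1,I_d)$ and $N(\mu_2,I_d)$, with $n$ training samples each. The mean $\mu_2\in\mathbb R^d$ is unknown and unrestricted. The difference $\theta=\mu_1-\mu_2$ has exactly $r$ nonzero entries, each equal to $\pm\Delta$.

Let $L_{\rm sep}$ and $L_{\rm all}$ be the minimax error probabilities over separately trained rules and over all rules. Write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

**Theorem 3.1.**

*(i) If $r\le d/2$, then for every $\tau\ge0$,*
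$$
L_{\rm sep}\ge\frac12-r\bar\Phi(\tau)-20\,r\Delta\sqrt{\frac nd}\,\exp\Big\{\frac{\Delta^2}2-\frac{(\Delta-\tau)_+^2}4\Big\}. \tag{8}
$$

*(ii) Let $\Delta=\sqrt{2a\log d}$, $r=\lceil d^b\rceil$ and $n=\lceil d^\nu\rceil$, where $a>0$, $0\le b<1$ and $\nu>0$ are fixed. Put*
$$
\kappa(a,b)=\begin{cases}1-2a-2b,& a\le b,\\ 1-(\sqrt a+\sqrt b)^2,& a\ge b.\end{cases}
$$
*As $d\to\infty$, we always have $L_{\rm all}\to0$, while*
$$
L_{\rm sep}\to\tfrac12\quad\text{if }\nu<\kappa(a,b),\qquad L_{\rm sep}\to0\quad\text{if }\nu>\kappa(a,b).
$$

Letting $\tau\to\infty$ in (8) shows that, for fixed $r$ and $\Delta$, every separately trained rule is asymptotically no better than guessing in the worst case when $n=o(d)$. This holds however small the Bayes error $\bar\Phi(\Delta/2)$ is. The failure that Fan and Fan found for the independence rule thus extends to every rule of the form (1).

The curve $\kappa(a,b)=0$ is the boundary for detecting a sparse normal mixture (Ingster, 1997; Donoho and Jin, 2004), with sparsity index $1-b$. Below that boundary, the discrepancy between a test point and the wrong class mean cannot be detected on its own. Classification can still succeed, because the noise in the test point enters both scores and cancels. Theorem 3.1 shows that this cancellation takes $d^{\kappa+o(1)}$ training samples.

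The exponent is attained by the smoothed exceedance count
$$
s_y(x)=-\sum_{j=1}^d h(x_j-\bar X_{yj}),\qquad h(v)=\min\{1,(|v|-t)_+\}, \tag{9}
$$
where $\bar X_y$ is the sample mean of Class $y$ and $t$ is specified in Section S.4.

## 4 Summary

Selecting variables within each class gives the rate of joint training when the noise variables are uniform. For other independent noise variables, Theorem 2.2 gives the exact order of the loss, and (5) converts it into training sample sizes. The loss comes from the form of rule (1), so no other bandwidth selector, test or density estimator can remove it. One joint screening of the estimated marginals does remove it, as Section S.3 shows.

Our upper bounds use the smoothness and the profile $\delta$, or the exponents $a$ and $b$, for tuning. We have not studied adaptation to these quantities, a growing number of classes, or the critical case $\nu=\kappa$. The lower bounds remain valid in larger models with dependent noise, but the upper bounds use independence.

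## Supplementary

### S.1 Proof of Lemma 2.3

We use the dyadic decomposition from the proof of the Rademacher–Menshov inequality. The fourth moment makes the contributions of its levels summable.

Write $\xi=(\xi_1,\dots,\xi_k)$, and let $|\cdot|$ denote the Euclidean norm. For a unit vector $w$, independence gives $E\langle w,\xi\rangle^4\le3\sigma^4$. By Hölder's inequality, every event $A$ satisfies
$$
|E[\xi1_A]|=\sup_{|w|=1}E[\langle w,\xi\rangle1_A]\le3^{1/4}\sigma P(A)^{3/4}. \tag{S.1}
$$

Let $F$ be the distribution function of $T$, and let $V$ be an independent uniform variable on $[0,1]$. Then $U=F(T-)+V\{F(T)-F(T-)\}$ is uniform. For each $t$, the events $\{T\le t\}$ and $\{U<F(t)\}$ agree almost surely.

Let $\mathcal D_l$ be the set of dyadic intervals of length $2^{-l}$ in $[0,1)$. Every interval $[0,u)$ with $u\le1$ is a disjoint union of dyadic intervals, at most one from each $\mathcal D_l$, $l\ge1$. Hence
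$$
K_j:=\sup_t|E[\xi_j1\{T\le t\}]|\le\sum_{l\ge1}\max_{I\in\mathcal D_l}|E[\xi_j1\{U\in I\}]| .
$$
Minkowski's inequality and (S.1) give
$$
\Big(\sum_jK_j^2\Big)^{1/2}\le\sum_{l\ge1}\Big(\sum_{I\in\mathcal D_l}|E[\xi1\{U\in I\}]|^2\Big)^{1/2}\le3^{1/4}\sigma\sum_{l\ge1}2^{-l/4}\le7\sigma .\qquad\square
$$

By taking limits and complements, $K_j$ also bounds $|E[\xi_j1\{T\in H\}]|$ for every half-line $H$.

### S.2 Lower bounds in Theorem 2.2

**The prior.** In this part we bound an average risk, so the seed $\omega$ may be fixed. Fix a class $y$ and $k$ disjoint blocks $x^{(1)},\dots,x^{(k)}$ of $q$ variables each.

Choose a nonzero smooth function $\psi$ with compact support in $(0,1)^q$, such that $\int\psi=0$ and $|\psi|\le1$. Divide $[0,1]^q$ into $m^q\le n_y$ equal cubes. Let $\psi_l$ be the copy of $\psi$, of the same height, on cube $l$. For $w\in[-1,1]^{m^q}$, put
$$
p_w=1+\epsilon\sum_lw_l\psi_l .
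$$
There is a constant $a_0\in(0,1/2]$ such that $p_w$ is regular whenever $\epsilon\le a_0m^{-\beta}$. Also $\|p_w-1\|_2\le\epsilon$.

Draw all the $W_{jl}$ independently and uniformly from $[-1,1]$. Independently, draw $J$ uniformly from $\{1,\dots,k\}$. Set
$$
f_y=\prod_{j=1}^kp_{W_j}(x^{(j)}),\qquad f^{(j)}=\frac{f_y}{p_{W_j}(x^{(j)})},\qquad f_z=f^{(J)}\quad(z\ne y).
$$
Only block $J$ distinguishes Class $y$, but the law of $D_y$ does not depend on $J$. These densities belong to $\mathcal P(\delta)$ in each of two cases:

* (a) $q=1$ and $\epsilon\le\delta_k$;
* (b) $k=1$ and $q=r_y$.

**The average risk.** Let $l(j)$ be the index of the cube containing $x^{(j)}$, and put $\pi_j(W,x)=P\{\hat y(x)=y\mid W,J=j\}$. Since $E(W_{jl})_+=1/4$, formula (2) shows that $c$ times the average excess risk equals
$$
\frac{\epsilon\|\psi\|_1}4-\frac\epsilon k\sum_{j=1}^kE\int f^{(j)}(x)\,\psi_{l(j)}(x^{(j)})\,W_{j,l(j)}\,\pi_j(W,x)\,dx. \tag{S.2}
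$$

Fix $W$ and $x$. The derivative of the log likelihood of $D_y$ with respect to $W_{j,l(j)}$ is
$$
\xi_j=\epsilon\sum_{i=1}^{n_y}\frac{\psi_{l(j)}(X_i^{(j)})}{p_{W_j}(X_i^{(j)})}.
$$
These variables are centered, and they are independent because the blocks are. Each summand, including the factor $\epsilon$, is bounded by $2\epsilon$ and has variance at most $2\epsilon^2m^{-q}$. With $\bar n=n_ym^{-q}\ge1$, we obtain
$$
E\xi_j^4\le8\epsilon^4\bar n+12\epsilon^4\bar n^2\le20\epsilon^4\bar n^2=:\sigma^4 .
$$
Let $K_j(W,x)$ be the quantities of Section S.1 for $T=s_y(x,D_y)$. They do not depend on $J$, and Lemma 2.3 gives $k^{-1}\sum_jK_j\le7\sigma/\sqrt k$.

The event $\hat y(x)=y$ says that $T$ lies in a half-line determined by the other samples. Given $W$ and $J=j$, those samples are independent of $D_y$, and their law does not involve $W_j$. Differentiating the likelihood, which is a polynomial in $W$, therefore gives
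$$
|\partial\pi_j/\partial W_{j,l(j)}|\le K_j .
$$

We next integrate by parts against the prior, as in the proof of the van Trees inequality (Gill and Levit, 1995). For $V$ uniform on $[-1,1]$ and smooth $\pi$,
$$
E[V\pi(V)]=\tfrac12E[(1-V^2)\pi'(V)].
$$
The density $f^{(j)}$ does not involve $W_j$, and $f^{(j)}\le2f_y$. The term subtracted in (S.2) is thus at most
$$
\epsilon\,E\int f_y\,\frac1k\sum_jK_j\,dx\le\frac{7\epsilon\sigma}{\sqrt k}\le15\epsilon^2\sqrt{\frac{n_y}{km^q}} .
$$

**Choice of parameters.** Put $t=\min\{1,(k/n_y)^{\beta/(2\beta+q)}\}$ and $m=\lfloor t^{-1/\beta}\rfloor$. Then
$$
m^q\le n_y,\qquad t\le m^{-\beta},\qquad \frac{t^2n_y}{km^q}\le2^q .
$$
For a sufficiently small constant $a_1\le a_0$ and every $\epsilon\le a_1t$, expression (S.2) is therefore at least $\epsilon\|\psi\|_1/8$.

In case (a), choose a class with $n_y=n$ and take $\epsilon=a_1\min\{t,\delta_k\}$. Maximizing over $k$ gives the lower bound $\min\{1,\rho_1\}/C$ for separately trained rules.

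In case (b), take $\epsilon=a_1t$. This gives $n_y^{-\beta/(2\beta+r_y)}/C$. The bound holds for unrestricted rules too, because for $k=1$ we can use $|\partial\pi_1/\partial W_{1,l(1)}|\le E|\xi_1|\le\sigma$ in place of the lemma.

**The term involving $\log d$.** Consider any rule. Take $q=1$ and a class with $n_y=n$. Under $P_j$, let $f_y=1+\epsilon\psi(x_j)$ and let the other classes be uniform. Under $P_0$, let all classes be uniform.

Put $A=\{x:\hat y(x)=y\}$ and $I_j=\int_A\psi(x_j)\,dx$. Then $I_j\le\|\psi\|_1/2$, and the excess risk under $P_j$ is $(\epsilon/c)E_j[\|\psi\|_1/2-I_j]$.

Bessel's inequality gives $\sum_jI_j^2\le1$. Hence at most $M=16/\|\psi\|_1^2$ of the events $G_j=\{I_j\ge\|\psi\|_1/4\}$ occur together, and $P_0(G_j)\le M/d$ for some $j$. The Kullback–Leibler divergence of $P_j$ from $P_0$ is at most $n\epsilon^2$. By data processing,
$$
P_j(G_j)\log(d/M)\le n\epsilon^2+\log2 .
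$$
Take $\epsilon=a_0\min\{1,\sqrt{\log d/n}\}$. If $d$ exceeds a constant $d_0$, then $P_j(G_j)\le1/2$ and the excess risk is at least $\epsilon/C$. If $d\le d_0$, the bound from case (b) already dominates $\sqrt{\log d/n}$ up to a constant. This proves both lower bounds. $\square$

### S.3 Upper bounds in Theorem 2.2, and Corollary 2.1

We may assume that $\rho=\rho_0+\rho_1\le1$. Since $\rho\ge n^{-\beta/(2\beta+1)}$ and $\beta\ge1/2$,
$$
m/n\le2\rho^2,\qquad \sqrt m\le\sqrt2/\rho,\qquad \max\{1,\log d\}/n\le\rho^2 .
$$

Let $\Pi$ be the orthogonal projection at resolution $m$ in dimension $q\le r$, with kernel $\Pi(x,x')$. Scaling from one cube gives $\|\Pi(x,\cdot)\|_2^2\le Cm^q$ and $\|\Pi(x,\cdot)\|_1\le C$. Taylor's formula gives $\|\Pi f_{y,S}-f_{y,S}\|_\infty\le Cm^{-\beta}$ for $|S|=q$. We also use $2^{-|S|}\le f_{y,S}\le2^{|S|}$, which holds for every $S$.

**Reduction to score differences.** Put $e_y=s_y-\log f_y$. If $y$ is a Bayes label at $x$ and $z$ is the predicted label, then
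$$
f_y-f_z\le f_y\log(f_y/f_z)\le f_y(e_z-e_y).
$$
It follows that
$$
L(\hat y)-L^\star\le\frac1c\sum_{y,z}E\int|e_y-e_z|f_y . \tag{S.3}
$$
Let $R=\bigcup_yR_y$. By (4), $e_y-e_z$ consists of interaction errors, marginal errors for $j\in R$, and a sum over $j\notin R$. We show that each part contributes at most $C\rho$.

**Interaction errors.** For each set $S$ in Step 3, the $L^1$ error of the projection estimate has mean at most $Cn_y^{-\beta/(2\beta+r_y)}$. Changing one observation changes this error by at most $C/n_y$. By the bounded differences inequality, the error is sub-Gaussian about its mean with variance parameter $C/n_y$.

There are at most $(d+1)^r$ such sets. Clipping does not increase the errors, and the logarithm is Lipschitz on $[2^{-r},2^r]$. Therefore
$$
\eta_y=\max_{|S|\le r_y}\|\hat\phi_{y,S}-\phi_{y,S}\|_1\quad\text{satisfies}\quad E\eta_y\le C\rho_0 .
$$

By (4), the criterion in Step 4 is at most $2\eta_y$ at $S=R_y$, and hence at $\hat S_y$. Taking $T=R_y$ gives $\|\phi_{y,R_y}-\phi_{y,R_y\cap\hat S_y}\|_1\le4\eta_y$. Using (4) again,
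$$
\|\hat\phi_{y,\hat S_y}-\phi_{y,R_y}\|_1\le5\eta_y .
$$
This difference involves at most $2r$ variables, whose density in any class is at most $4^r$. Its contribution to (S.3) is thus at most $C\rho$.

**Variables in $R$.** There are at most $cr$ of them. Since $\log f_{y,j}=\ell(f_{y,j}-1)$, each satisfies
$$
E\|\ell(\hat v_{yj})-\log f_{y,j}\|_2\le2\lambda+2E\|\tilde f_{y,j}-f_{y,j}\|_2\le C(\rho+m^{-\beta}+\sqrt{m/n})\le C\rho .
$$

**Variables outside $R$.** We use the following consequence of the inequality of Bousquet (2002). Suppose that every function $g$ in a countable class satisfies $\operatorname{Var}g(X)\le\sigma^2$ and $|g-Eg(X)|\le H$. For i.i.d. $X_i$, put $N=\sup_g|n^{-1}\sum_ig(X_i)-Eg(X)|$. Then
$$
P\{N>2EN+\sigma\sqrt{2t/n}+4Ht/(3n)\}\le e^{-t}.
$$

The norm $N_{yj}=\|\tilde f_{y,j}-\Pi f_{y,j}\|_2$ is such a supremum, over a dense subset of the unit ball of the projection space. Here $\sigma^2\le2$, $H\le C\sqrt m$ and $EN_{yj}^2\le Cm/n$. Taking $t=\log d+v$ gives a constant $C_1=C_1(\beta)$ such that
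$$
P\{N_{yj}>C_1\rho(1+v)\}\le e^{-v}/d\qquad(v\ge0). \tag{S.4}
$$

For $j\notin R$, the terms $\log u_j$ cancel in $e_y-e_z$. What remains is
$$
Q(x)=\sum_{j\notin R}\{\ell(\hat v_{yj}(x_j))-\ell(\hat v_{zj}(x_j))\}.
$$
For fixed $x$, the summands are independent, because they use independent columns of the data. They have mean zero, because $\hat v_{yj}$ and $\hat v_{zj}$ have the same law. Hence
$$
E\int Q^2f_y\le8\sum_{j\notin R}E\|\hat v_{yj}-\hat v_{zj}\|_2^2. \tag{S.5}
$$

Suppose first that $\|u_j-1\|_2\le\rho$. Then $\|\Pi u_j-1\|_2\le\rho$, so $\|\hat v_{yj}\|_2\le(N_{yj}-C_1\rho)_+$. By (S.4), its second moment is at most $2C_1^2\rho^2/d$. All such variables together contribute at most $C\rho^2$ to (S.5).

Let $k$ be the number of remaining variables. If $k\ge1$, then $\delta_k>\rho\ge\rho_1$. The definition of $\rho_1$ forces $(k/n)^{\beta/(2\beta+1)}\le\rho$, and hence $km/n\le2\rho^2$. The shrinkage in Step 2 is the identity minus the projection onto a ball, so it is 1-Lipschitz in $L^2$. Each remaining variable thus contributes at most $8E\|\tilde f_{y,j}-\tilde f_{z,j}\|_2^2\le Cm/n$.

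Therefore (S.5) is at most $C\rho^2$, and the Cauchy–Schwarz inequality completes the proof of (6). If $\delta\equiv1$, then $dm/n\le2\rho^2$. The last estimate then applies to all the variables outside $R$, and $\lambda=0$ suffices.

**Joint training.** Assume $\rho_0\le1$ and run Algorithm 1 with $\rho=\rho_0$. In every score, restrict the marginal sum to
$$
\hat J=\{j:\max_{y,z}\|\tilde f_{y,j}-\tilde f_{z,j}\|_2>2C_1\rho\}.
$$
The bounds for the interaction errors and for $j\in R$, and the bound (S.4), used only $\rho_0\le\rho\le1$. Omitting a variable $j\in R\setminus\hat J$ changes a score difference by at most $4C_1\rho$ in $L^2$.

For $j\notin R$, put $M_j=\max_yN_{yj}$. The contribution of this variable to a score difference has $L^2$ norm at most $4M_j1\{M_j>C_1\rho\}$. By (S.4), its expectation is at most $C\rho/d$. Summing over $j$ and using (S.3) proves (7). $\square$

**Proof of Corollary 2.1.** The inequality $\rho_1\le\varepsilon$ is equivalent to $n\ge k(\varepsilon)\varepsilon^{-2-1/\beta}$. Thus $n_y\ge N_y(\varepsilon)$ holds for all $y$ exactly when $\rho_1$ and both terms of $\rho_0$ are at most $\varepsilon$. Deleting the third entry of (5) removes the condition on $\rho_1$. Now apply Theorem 2.2. $\square$

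### S.4 Proof of Theorem 3.1

**Part (i).** Draw distinct indices $J_1,\dots,J_r$ uniformly, and put $\theta=\Delta\sum_i\mathbf e_{J_i}$, where the $\mathbf e_j$ are the coordinate vectors. Independently draw $\mu_2\sim N(0,MI_d)$. Write the test point as $x=\mu_Y-Z$, with $Z\sim N(0,I_d)$. Then
$$
(\mu_1,\mu_2)=\begin{cases}(x+Z,\ x+Z-\theta),&Y=1,\\ (x+Z+\theta,\ x+Z),&Y=2.\end{cases} \tag{S.6}
$$
Given $(Y,Z,\theta)$, the point $x$ is normal with covariance $MI_d$ and a mean that does not depend on $M$. As $M\to\infty$, the total variation distance between the joint law and one in which $x$ is independent of $(Y,Z,\theta)$ tends to zero. It therefore suffices to bound the error in (S.6) for fixed $x$ and $\omega$, uniformly in both.

Fix a class $y$. Let $F_v$ be the distribution function of $s_y(x,D_y)$ when $\mu_y=x+v$. The derivatives of the log likelihood with respect to $v_1,\dots,v_d$ are independent $N(0,n)$ variables. Lemma 2.3, with $\sigma^4=3n^2$, shows that $K_j(v)=\sup_t|\partial F_v(t)/\partial v_j|$ satisfies
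$$
\sum_jK_j(v)^2\le100\,n\qquad\text{for every }v. \tag{S.7}
$$

We move from $Z$ to $Z+\theta$ one coordinate at a time, and truncate as in the second moment method of Ingster (1997). With $V_i=Z+\Delta\sum_{l<i}\mathbf e_{J_l}$,
$$
E\|F_{Z+\theta}-F_Z\|_\infty\le r\bar\Phi(\tau)+\sum_{i=1}^r\int_0^\Delta E[K_{J_i}(V_i+t\mathbf e_{J_i})1\{Z_{J_i}\le\tau\}]\,dt. \tag{S.8}
$$

Condition on $J_1,\dots,J_{i-1}$. Then $J_i$ is uniform on a set $\mathcal J$ of at least $d/2$ indices, and $V_i$ agrees with $Z$ on $\mathcal J$. Apply a Gaussian change of measure in coordinate $j$, followed by the Cauchy–Schwarz inequality and (S.7). The integrand in (S.8) is at most
$$
\begin{aligned}
\frac2d\,E\sum_{j\in\mathcal J}K_j(V_i)\,e^{tZ_j-t^2/2}1\{Z_j\le\tau+t\}
&\le\frac2d\sqrt{100n}\,\Big(d\,E[e^{2tZ_1-t^2}1\{Z_1\le\tau+t\}]\Big)^{1/2}\\
&=20\sqrt{\frac nd}\,\{e^{t^2}\Phi(\tau-t)\}^{1/2}.
\end{aligned}
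$$
Moreover, $e^{t^2}\Phi(\tau-t)\le\exp\{t^2-(t-\tau)_+^2/2\}$, and the right side increases in $t\ge0$. Hence (S.8) is at most $\zeta$, the sum of the two terms subtracted in (8). By symmetry, the same bound holds with $-\theta$ in place of $\theta$.

Let $p$ be the probability of predicting Class 1 when $\mu_1=\mu_2=x+Z$. Each line of (S.6) changes the law of only one score. Given the means and the other score, the decision depends on whether the changed score lies in a half-line. Therefore
$$
P(\hat y=2\mid Y=1)\ge1-p-\zeta,\qquad P(\hat y=1\mid Y=2)\ge p-\zeta .
$$
Averaging these inequalities proves (8).

**Part (ii), $\nu<\kappa$.** Take $\tau=\sqrt{2b'\log d}$ with $b'>b$. Then $r\bar\Phi(\tau)\to0$. The square of the last term in (8) is
$$
d^{\,\nu-1+2a+2b-(\sqrt a-\sqrt{b'})_+^2+o(1)} .
$$
Since $\kappa=1-2a-2b+(\sqrt a-\sqrt b)_+^2$, this tends to zero when $b'$ is close enough to $b$. A constant rule has error $1/2$, so $L_{\rm sep}\to1/2$.

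**Part (ii), $\nu>\kappa$.** Use (9) with $t=\gamma\sqrt{2\log d}$, where $\gamma>0$ is chosen below. By symmetry, assume $Y=1$. Then $x-\bar X_1=Z+\eta$ and $x-\bar X_2=Z+\theta+\eta'$, where $Z\sim N(0,I_d)$ and $\eta,\eta'\sim N(0,I_d/n)$ are independent.

Let $S$ be the support of $\theta$. We have $s_1-s_2=A-A'+Q$, where
$$
A=\sum_{j\in S}h(Z_j+\theta_j+\eta_j'),\qquad A'=\sum_{j\in S}h(Z_j+\eta_j),\qquad Q=\sum_{j\notin S}\{h(Z_j+\eta'_j)-h(Z_j+\eta_j)\}.
$$
The joint law of these sums is the same for all admissible means.

The summands of $Q$ are independent and centered. Each is bounded in absolute value by $\min\{1,|\eta_j-\eta_j'|\}$. It vanishes if $|Z_j|\le t-1$ and $|\eta_j|,|\eta'_j|\le1$. Consequently,
$$
EQ^2\le d\Big\{\frac4n\bar\Phi(t-1)+4e^{-n/2}\Big\}=d^{\,1-\nu-\gamma^2+o(1)}. \tag{S.9}
$$
Similarly, $EA'\le r\{2\bar\Phi(t-1)+2e^{-n/2}\}=d^{\,b-\gamma^2+o(1)}$.

If $b=0$, then $r=1$ and $\kappa=1-a$. Choose $\gamma\in(0,\sqrt a)$ with $\gamma^2>1-\nu$. Then $A\to1$, $A'\to0$ and $Q\to0$ in probability.

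If $b>0$, put $\gamma=\sqrt a+w$ with $0<w<\min\{\sqrt a,\sqrt b\}$. Then
$$
EA\ge\frac r2\bar\Phi(t+1-\Delta)=d^{\,b-w^2+o(1)}\to\infty .
$$
Since $\operatorname{Var}A\le EA$, we have $A/EA\to1$ in probability. Also $A'/EA\to0$, because $\gamma>w$. By (S.9), $Q/EA\to0$ provided that
$$
\nu>1-2b+2w^2-(\sqrt a+w)^2 .
$$
The right side tends to $\kappa(a,b)$ as $w$ increases to $\min\{\sqrt a,\sqrt b\}$, so a suitable $w$ exists. In both cases $P(s_1>s_2)\to1$, and hence $L_{\rm sep}\to0$.

**Part (ii), joint training.** With probability at least $1-4de^{-n/2}\to1$, every coordinate of both sample means is within 1 of its expectation. On this event, once $\Delta>4$, a coordinate maximizing $|\bar X_{1j}-\bar X_{2j}|$ belongs to $S$. Assign $x$ to the nearer sample mean in that coordinate. The conditional error is at most $\bar\Phi(\Delta/2-1)\to0$. $\square$

## References

Baggenstoss, P. M. (1999). Class-specific feature sets in classification. *IEEE Trans. Signal Process.* 47, 3428–3432.

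Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* 21.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* 334, 495–500.

Chen, W.-P. N. and Chang, Y.-c. I. (2022). Determination of class-specific variables in nonparametric multiple-class classification. arXiv:2205.03623.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 962–994.

Fan, J. and Fan, Y. (2008). High-dimensional classification using features annealed independence rules. *Ann. Statist.* 36, 2605–2637.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Goldberg, P. W. (2006). Some discriminant-based PAC algorithms. *J. Mach. Learn. Res.* 7, 283–306.

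Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39, 1608–1632.

Hall, P., Pittelkow, Y. and Ghosh, M. (2008). Theoretical measures of relative performance of classifiers for high dimensional data with small sample sizes. *J. R. Stat. Soc. B* 70, 159–173.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 47–69.

Ingster, Yu. I., Pouet, C. and Tsybakov, A. B. (2009). Sparse classification boundaries. arXiv:0903.4807.

Liu, H., Lafferty, J. and Wasserman, L. (2007). Sparse nonparametric density estimation in high dimensions using the rodeo. *Proc. AISTATS*.

Long, P. M., Servedio, R. A. and Simon, H. U. (2007). Discriminative learning can succeed where generative learning fails. *Inform. Process. Lett.* 103, 131–135.

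Moryoussef, G. and Kipnis, A. (2026). Multiclass classification with rare useful features: fundamental limits and the optimality of diversity pursuit higher criticism thresholding. arXiv:2611.02255.

Ng, A. Y. and Jordan, M. I. (2001). On discriminative vs. generative classifiers: a comparison of logistic regression and naive Bayes. *Adv. Neural Inf. Process. Syst.* 14.

Ravikumar, P., Lafferty, J., Liu, H. and Wasserman, L. (2009). Sparse additive models. *J. R. Stat. Soc. B* 71, 1009–1030.

Zheng, C., Wu, G., Bao, F., Cao, Y., Li, C. and Zhu, J. (2023). Revisiting discriminative vs. generative classifiers: theory and implications. arXiv:2302.02334.
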